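# Tight Relaxations and a Complexity Dichotomy for Performance-Based Regularization

Claude

*Autonomous unpublished manuscript*

Performance-based regularization (PBR) adds to a data-driven portfolio problem a bound on the sample variance of the risk estimate. Ban, El Karoui and Lim proved that, for Conditional Value-at-Risk (CVaR), the natural convex relaxation of PBR is tight outside an exceptional dual case. We determine how far this tractability extends among optimized certainty equivalents whose disutility $\ell$ is finite and convex, with $\ell(0)=0$ and $\ell(x)>x$ for $x\ne0$. As in their theorem, the threshold is a decision variable.

The natural relaxation is tight on all instances if and only if $\ell$ vanishes on the negative half-line, and then there is no exceptional case. A new ordered relaxation is tight whenever $\ell$ is linear on that half-line, and also for spectral risk measures.

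Our main result is a dichotomy. If $\ell$ is nondecreasing and $\ell^2$ is convex, then any feasible PBR problem on a compact convex portfolio set is solved exactly by one member of a one-parameter family of convex programs. When the losses and the optimal value are bounded, $O(\epsilon^{-2})$ convex programs give accuracy $\epsilon$ in both the objective and the variance constraint. For every other $\ell$, reaching such accuracy is NP-hard for some fixed $\epsilon>0$. We also prove that deciding feasibility of the mean-variance PBR model of Ban, El Karoui and Lim is NP-hard.

*Key words*: portfolio optimization, regularization, risk measures, convex relaxation, computational complexity

## 1. Introduction

A standard way to minimize an average of convex costs is to replace each cost by a variable that bounds it from above. Nothing is lost, because the optimizer gains nothing by overstating a cost. This argument fails once the variance of the costs is constrained, since overstating a small cost can reduce the variance. Variance regularization therefore tends to turn a convex problem into a non-convex one.

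Ban et al. (2018) found an exception in portfolio optimization. Let $X_1,\dots,X_n\in\mathbb R^p$ be observed returns, and let $L_i(w)=-w^\top X_i$ be the losses of a portfolio $w$. The portfolio lies in a closed convex set $W$, which may encode the budget, a target return and a bound on the variance of the estimated mean.

We call $\ell:\mathbb R\to\mathbb R$ a *disutility* if it is convex, $\ell(0)=0$, and $\ell(x)>x$ for $x\neq0$. Its optimized certainty equivalent [Ben-Tal and Teboulle (2007)] is estimated by $\min_\alpha\{\alpha+n^{-1}\sum_i\ell(L_i(w)-\alpha)\}$. Writing $\bar y$ and $\operatorname{Var}(y)$ for the mean and variance of the entries of $y$, the PBR model is

$$
\begin{aligned}
\min_{w\in W,\ \alpha,\ y}\quad&\alpha+\bar y\\
s.t.\quad&\operatorname{Var}(y)\le U\\
&y_i=\ell(L_i(w)-\alpha),\quad i=1,\dots,n.
\end{aligned}\tag{PBR}
$$

Its *natural relaxation* replaces the equalities by $y_i\ge\ell(L_i(w)-\alpha)$.

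For $\ell(x)=x^+/(1-\beta)$ the risk measure is CVaR [Rockafellar and Uryasev (2000)], and (PBR) is the problem (cv-PBR′) of Ban et al. (2018), with $U=(n-1)U_1$. Their Theorem 1 states that a solution of the natural relaxation solves (PBR) unless certain dual variables all equal $1/n$. In that case they prescribe a second optimization.

In this paper, we ask which property of CVaR makes such a result possible, and we answer the question for every disutility. We make four contributions.

Firstly, we prove that the natural relaxation is always tight exactly when $\ell$ ignores gains, that is, when $\ell=0$ on $(-\infty,0]$. The two problems then have the same optimal solutions, with no condition on the dual.

Secondly, we give a convex relaxation that remains tight when $\ell$ is linear on gains. It covers mixtures of the mean and CVaR, for which the natural relaxation fails, and it extends to spectral risk measures.

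Thirdly, we show that for bounded instances the boundary of efficient approximation is the condition

$$
\ell\text{ is nondecreasing and }\ell^2\text{ is convex.}\tag{S}
$$

Under (S), a search over one scalar reduces (PBR) to convex programming. For each disutility violating (S), approximating (PBR) to a fixed accuracy is NP-hard.

Finally, Ban et al. (2018) leave the convexity of their mean-variance PBR model undecided and work with two approximations. We prove that even its feasibility is NP-hard to decide.

### 1.1. Survey of literature

The closest result is the tightness theorem above, which first appeared in El Karoui et al. (2011). In statistical learning, Maurer and Pontil (2009) proposed penalizing the sample variance. Gotoh et al. (2018) relate such penalties asymptotically to robust optimization. Duchi and Namkoong (2019) give a convex robust surrogate that equals the penalized objective when the sample variance is large enough. Our exactness results need no such condition on the sample.

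Ahmed (2006) proved that mean-variance stochastic programs are NP-hard in general. We instead fix the risk measure, keep the losses linear, and identify exactly which disutilities lead to hardness.

Several tools in our proofs are known:

- The truncation in Theorem 1(a) is familiar from monotone mean-variance preferences [Maccheroni et al. (2009)] and is related to Proposition 7 of Ban et al. (2018).
- Lifting a symmetric problem to ordered variables by majorization is developed by Kim et al. (2022). The new point here is that the lifted PBR problem is tight, which we prove by a single-crossing comparison in the spirit of Ohlin (1969).
- Handling a variance through one scalar parameter is classical [see Katoh and Ibaraki (1987) and Li and Ng (2000)].
- We obtain multipliers by the penalty method of McShane (1973).

**Notations.** For $y\in\mathbb R^n$, $\operatorname{Var}(y)=n^{-1}\sum_i(y_i-\bar y)^2$. For $\theta=(w,\alpha)$, put

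$$
M_j(\theta)=\frac1n\sum_{i=1}^n\ell(L_i(w)-\alpha)^j\quad(j=1,2),\qquad f=\alpha+M_1,\qquad V=M_2-M_1^2 .
$$

Thus (PBR) minimizes $f$ over $W\times\mathbb R$ subject to $V\le U$. We denote its optimal value by OPT. An *$\epsilon$-solution* is a point of $W\times\mathbb R$ with $f\le \mathrm{OPT}+\epsilon$ and $V\le U+\epsilon$.

Let $c=\min\{\ell(1)-1,\ \ell(-1)+1,\ 1\}>0$. Convexity gives $\ell(x)-x\ge c(|x|-1)$. Hence, if $B\geq1$ and all $|L_i(w)|\le B$,

$$
f(\theta)\ge \overline{L(w)}\qquad\text{and}\qquad f(\theta)\ge c|\alpha|-3B. \tag{1}
$$

## 2. Motivation: Failure of the Natural Relaxation beyond CVaR

Consider a long-only investor with two assets, whose losses in three scenarios are $(-2,-1,0)$ and $(1,1,1)$. Let $U=0$ and $\ell(x)=\max(x/2,2x)$, which gives a mixture of the mean and CVaR.

Since $\ell$ is strictly increasing, the only feasible portfolio holds the second asset alone, and OPT $=1$. The natural relaxation attains the value $0$ by holding the first asset and reporting $\alpha=0$, $y=0$. It meets the variance bound by discarding gains. This failure occurs for every disutility that responds to gains.

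**Proposition 1.** *If a disutility $\ell$ does not vanish identically on $(-\infty,0]$, there is a feasible instance of (PBR) with $p=2$, $n=3$ and $U>0$ whose natural relaxation has a strictly smaller optimal value.*

*Proof.* See Appendix A.1.

## 3. Tight Convex Relaxations of PBR

### 3.1. PBR with several thresholds

To include spectral risk measures, we allow several thresholds. Let $b\in[0,1)$ and $\sigma_1,\dots,\sigma_q>0$ satisfy $b+\sum_r\sigma_r=1$. Let $k_1,\dots,k_q$ be disutilities that vanish on $(-\infty,0]$. For $\alpha\in\mathbb R^q$ define

$$
F_\alpha(\xi)=\sum_{r=1}^q\sigma_r\,[\alpha_r+k_r(\xi-\alpha_r)],
$$

and consider

$$
\min_{w\in W,\ \alpha,\ y}\ \bar y\qquad s.t.\quad \operatorname{Var}(y)\le U,\quad y_i=bL_i(w)+F_\alpha(L_i(w)),\ \ i=1,\dots,n. \tag{mix-PBR}
$$

Its natural relaxation again replaces the equalities by "$\ge$".

For $q=1$, subtracting $\alpha$ from each $y_i$ gives (PBR) with $\ell(x)=bx+(1-b)k_1(x)$. Every disutility that is linear on $(-\infty,0]$ has this form.

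For $k_r(x)=x^+/(1-\beta_r)$, the risk is a mixture of the mean and CVaR at levels $\beta_1,\dots,\beta_q$. On $n$ equally likely scenarios, every spectral risk measure other than the mean is such a mixture [see Acerbi and Simonetti (2002)]. For the mean itself, PBR is already convex.

### 3.2. The ordered relaxation

We now require that an overstatement in one scenario be carried into all worse scenarios. Let $S_j(w)$ be the sum of the $j$ smallest entries of $L(w)$, and consider

$$
\begin{aligned}
\min_{w\in W,\ \alpha,\ x,\ z}\quad&b\bar x+\bar z\\
s.t.\quad&\operatorname{Var}(bx+z)\le U\\
&z_i\ge F_\alpha(x_i),\quad i=1,\dots,n\\
&x_1\le\dots\le x_n,\qquad z_1\le\dots\le z_n\\
&x_1+\dots+x_j\le S_j(w),\quad j=1,\dots,n,\ \text{ with equality for }j=n .
\end{aligned}\tag{ord-relax}
$$

This is a convex program, because each $S_j$ is concave and $S_n$ is linear. The last line has a linear formulation of size $O(n^2)$ [Kim et al. (2022)]. For a spectral risk measure, all constraints other than the variance bound and $w\in W$ can be written linearly. With the set $W$ of Ban et al. (2018), (ord-relax) is therefore a convex quadratically constrained program.

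**Theorem 1 (Tightness).** *The following hold for all data, all $W$ and all $U\ge0$.*

*(a) If $b=0$, then (mix-PBR) and its natural relaxation have the same optimal value and the same optimal solutions.*

*(b) For every $b\in[0,1)$, (mix-PBR) and (ord-relax) have the same optimal value and the same optimal portfolios.*

*Proof.* See Appendix A.2.

Proposition 1 and Theorem 1(a) together give the following.

**Corollary 1.** *For a disutility $\ell$, the natural relaxation of (PBR) has the optimal value OPT on every instance if and only if $\ell=0$ on $(-\infty,0]$.*

*Remark.* For CVaR, part (a) shows that the second optimization in Theorem 1 of Ban et al. (2018) is never needed.

## 4. Complexity of PBR

### 4.1. Disutilities with a convex square

Under (S), both $M_1$ and $M_2$ are convex. Hence, for each $m\in\mathbb R$, the following program is convex:

$$
\min_{\theta\in W\times\mathbb R}\ \alpha\qquad s.t.\quad M_1(\theta)\le m,\quad M_2(\theta)\le U+m^2 . \tag{$Q_m$}
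$$

**Theorem 2 (Tractability under (S)).** *Suppose that the disutility $\ell$ satisfies (S), that $W$ is compact and convex, and that (PBR) is feasible.*

*(a) There is an $m$ such that $(Q_m)$ has optimal solutions and each of them is optimal for (PBR).*

*(b) Let $B\ge1$ satisfy $\mathrm{OPT}\le B$ and $|L_i(w)|\le B$ for all $i$ and $w\in W$. Fix $A\ge12B/c$ and $H\ge\ell(A+B)$. For every $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon$-solution after approximately solving at most $200AH^3/\epsilon^2$ convex programs.*

**Algorithm 1.** Set $h=\epsilon^2/(96AH^2)$.

1. For each multiple $m$ of $h$ in $[-H,H+h]$, form $(Q_m)$ on $W\times[-A,A]$, with $U$ replaced by $U+2Hh$.
2. Solve it to accuracy $h$. That is, if it is feasible, find a point of $W\times[-A,A]$ that violates each moment constraint by at most $h$ and whose objective exceeds the optimum by at most $h$. If it is infeasible, any point of $W\times[-A,A]$, or none, may be reported.
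3. Among the points found that satisfy $V\le U+\epsilon$, return one with the least $f$.

*Sketch of the proof.* The Lagrangian of (PBR), linearized in the two moments, gives $M_1$ the coefficient $1-2\lambda M_1$. A negative coefficient would destroy convexity. We show that optimality in the threshold $\alpha$ forces it to be nonnegative, however large $\lambda$ is. The full proof is in Appendix B.

### 4.2. All other disutilities

**Theorem 3 (Hardness without (S)).** *Suppose that the disutility $\ell$ violates (S). There are rationals $v$, $U>0$, $\epsilon>0$ and a finite set $\mathcal X\subset\mathbb Q$, depending only on $\ell$, with the following property. Given returns with entries in $\mathcal X$, it is NP-hard to distinguish between:*

- *(Y) some $\theta$ with $w^\top1_p=1$ and $w_2,\dots,w_p\in\{-1,1\}$ has $f\le v$ and $V\le U$;*
- *(N) every $\theta$ with $w^\top1_p=1$ has $f>v+\epsilon$ or $V>U+\epsilon$.*

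*This holds even when the losses are bounded on $W_\square=\{w:\ w^\top1_p=1,\ |w_j|\le1\text{ for }j\ge2\}$ by a constant depending only on $\ell$.*

*Sketch of the proof.* Scenarios that do not depend on $w$ hold the threshold near a chosen value. The remaining scenarios are then charged $(\ell-t)^2$ for a nearly fixed $t$. We use the non-convexity of this function to push weights towards $\pm1$. The full proof is in Appendix C.1.

Call (PBR) *efficiently approximable* if, for every fixed $B$, an $\epsilon$-solution can be found in time polynomial in the input size and $1/\epsilon$. The instances considered are the feasible ones with rational data, a rational polytope $W$, and the bounds of Theorem 2(b).

**Corollary 2 (Dichotomy).** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\ell$ be a disutility computable in polynomial time on bounded intervals. Then (PBR) is efficiently approximable if and only if (S) holds.*

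*Proof.* Under (S), the ellipsoid method carries out step 2 of Algorithm 1 in polynomial time [Grötschel et al. (1988)]. Running the algorithm with $\epsilon/2$ leaves room for rounding in step 3.

If (S) fails, run a supposed algorithm on $W_\square$ for its polynomial time bound, with half the $\epsilon$ of Theorem 3. Evaluating $f$ and $V$ at its output distinguishes (Y) from (N). □

### 4.3. The mean-variance PBR model

Let $m_j(w)=n^{-1}\sum_i(L_i(w)-\overline{L(w)})^j$. By Proposition 1 of Ban et al. (2018), their model (mv-PBR) minimizes $m_2(w)$ subject to

$$
w^\top1_p=1,\qquad \frac{m_4(w)-m_2(w)^2}{n}+\frac{2\,m_2(w)^2}{n(n-1)}\le U, \tag{2}
$$

and an optional target return. This model has no free threshold, so it requires a separate argument.

**Theorem 4.** *Given rational returns and a rational $U$, it is NP-hard to decide whether (2) has a solution.*

*Proof.* See Appendix C.2.

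## 5. Discussion of Results

Table 1 applies the theorems to some common risk measures. The power disutility equals $[1-(1-x)^{1-\gamma}]/(1-\gamma)$ for $x\le0$ and $x+x^2$ for $x>0$.

**Table 1.** The status of (PBR).

| Risk measure | $\ell(x)$ | Status |
|---|---|---|
| CVaR | $x^+/(1-\beta)$ | natural relaxation is tight |
| Exponential tail | $e^{x^+}-1$ | natural relaxation is tight |
| Mean and CVaR, $0<b<1$ | $bx+(1-b)x^+/(1-\beta)$ | natural relaxation fails, ordered one is tight |
| Power, $0<\gamma\le1/2$ | see text | solved through $(Q_m)$ |
| Power, $1/2<\gamma<1$ | see text | NP-hard to approximate |
| Entropic | $e^x-1$ | NP-hard to approximate |
| Mean plus variance | $x+x^2$ | NP-hard to approximate |

For the power disutility, $\ell^2$ is proportional to $1-2(1-x)^{1-\gamma}+(1-x)^{2-2\gamma}$ on $x\le0$, and this is convex when $\gamma\le1/2$. For $\gamma>1/2$, and in the entropic case, $\ell^2$ is positive on $x<0$ and is $o(|x|)$ as $x\to-\infty$. No convex function vanishing at $0$ behaves this way. The last disutility in the table is not monotone.

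The classification depends only on the restriction of $\ell$ to $(-\infty,0]$. How large losses are weighted has no effect on it.

## 6. Conclusion

The tightness theorem for CVaR is the first of three nested results. The natural relaxation suffices when gains are ignored, the ordered relaxation when they are valued linearly, and a one-parameter family of convex programs when (S) holds. Without (S), approximation is NP-hard. We do not know whether the dependence on $1/\epsilon$ in Corollary 2 can be made polylogarithmic for every $\ell$ satisfying (S).

## Appendix A: Proofs of results in Secs. 2 and 3

### A.1. Proof of Proposition 1

Take two assets with losses $(-2d,-d,0)$ and $(C,C,C)$, where $d,C>0$. Let $W$ be the simplex, and let $\tau\in[0,1]$ be the weight of the second asset. Put $\rho=\max\{\ell(-2d),0\}$. For every $U\geq 0$, the point $\tau=0$, $\alpha=0$, $y=\rho1_3$ is feasible for the relaxation, so its value is at most $\rho$.

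The choice $\tau=1$ is always feasible for (PBR). If $V=0$ and $\tau<1$, then $\ell$ takes the same value at three distinct points. By convexity, these points lie in $I=\operatorname{argmin}\ell$. We choose $d$ and $C$ so that $V=0$ implies $f>\rho$.

Suppose $\ell$ is nondecreasing. Take $d=C=1$, so $\rho=0$. The set $I$ is empty or equals $(-\infty,x_0]$ with $x_0<0$. If $\tau=1$, then $f\ge1$ by (1). If $\tau<1$ and $V=0$, then $\alpha\ge-x_0$, so $f\ge\ell(x_0)-x_0>0$.

Suppose $\ell$ is not nondecreasing. Then $I$ is bounded, and we take $d$ larger than its length. Now $V=0$ forces $\tau\ge1/2$. By (1), $f\ge C/2-d$, which exceeds $\rho$ for large $C$.

The set $\{f\le\rho\}$ is compact by (1), and $V>0$ on it. For small $U>0$ it therefore contains no feasible point. The minimum in (PBR) is attained, so OPT $>\rho$. □

### A.2. Proof of Theorem 1

Let $\alpha_{\min}=\min_r\alpha_r$. The convex function $F_\alpha$ is constant on $(-\infty,\alpha_{\min}]$ and increases strictly to $\infty$ afterwards. For each $\zeta\ge\min F_\alpha$, there is thus a unique $s(\zeta)\ge\alpha_{\min}$ with $F_\alpha(s(\zeta))=\zeta$, and $s(\cdot)$ is continuous. Write $\alpha\vee s$ for the vector with entries $\max(\alpha_r,s)$.

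**Lemma 1.** *For every $s\in\mathbb R$:*

1. *$F_{\alpha\vee s}$ is nondecreasing, and constant on $(-\infty,s]$.*
2. *$F_\alpha-F_{\alpha\vee s}$ is nondecreasing.*
3. *$F_{\alpha\vee s}(s)\le F_\alpha(s)$, with strict inequality if $s>\alpha_{\min}$.*

*Proof.* The first claim is immediate. For the second, $k_r(\xi-\alpha_r)-k_r(\xi-s)$ is nondecreasing in $\xi$ when $\alpha_r<s$, by convexity. For the third, $s<\alpha_r+k_r(s-\alpha_r)$ when $\alpha_r<s$, because $k_r$ is a disutility. □

**Part (a).** Let $(w,\alpha,y)$ be feasible for the relaxation but not for (mix-PBR). It suffices to find a feasible point of (mix-PBR) with a strictly smaller objective.

Write $L_i=L_i(w)$ and $y_i^0=F_\alpha(L_i)$. Then $y\ge y^0$ and $y\ne y^0$. Choose $t>\min_iy^0_i$ so that the vector $\hat y_i=\max(y_i^0,t)$ has mean $\bar y$. Since $|\hat y_i-t|\le|y_i-t|$ and the means agree, $\operatorname{Var}(\hat y)\le\operatorname{Var}(y)$.

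Put $s=s(t)>\alpha_{\min}$ and $y_i'=F_{\alpha\vee s}(L_i)$. Then $\hat y_i=F_\alpha(L_i\vee s)$ and $y'_i=F_{\alpha\vee s}(L_i\vee s)$. Lemma 1 gives

$$
|y_i'-y_j'|\le|\hat y_i-\hat y_j|,\qquad \hat y_i-y_i'\ge F_\alpha(s)-F_{\alpha\vee s}(s)>0 .
$$

The variance of a vector is proportional to the sum of its squared pairwise differences. Hence $\operatorname{Var}(y')\le U$, and $(w,\alpha\vee s,y')$ is the required point.

**Part (b).** A feasible point of (mix-PBR) gives one of (ord-relax) with the same objective: sort $L(w)$ to obtain $x$, and set $z_i=F_\alpha(x_i)$.

Conversely, let $(w,\alpha,x,z)$ be feasible for (ord-relax). We construct a feasible point of (mix-PBR) with the same $w$ and no larger objective.

*Step 1: we may assume that $x$ is the increasing rearrangement $l$ of $L(w)$.* Keep $w$, $\alpha$ and $\bar z$ fixed, which fixes the objective. Choose a feasible pair $(x,z)$ minimizing $\|x\|_2$. A minimizer exists because $z$ is bounded below and has a fixed mean.

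Put $D_j=\sum_{i\le j}(l_i-x_i)\ge0$, so that $D_0=D_n=0$. Suppose that some $D_j$ is positive, and let $j$ be the largest maximizer of $D$. Then

$$
x_j\le l_j\le l_{j+1}<x_{j+1}.
$$

For small $\tau>0$, replace $(x_j,x_{j+1})$ by $((1-\tau)x_j+\tau x_{j+1},\ \tau x_j+(1-\tau)x_{j+1})$, and apply the same averaging to $z$. This preserves feasibility:

- Both vectors stay ordered and keep their means.
- The inequalities $z_i\ge F_\alpha(x_i)$ persist by convexity.
- The variance of $bx+z$ does not increase.
- Among the $D_i$, only $D_j$ changes, and it stays positive.

But $\|x\|_2$ decreases, a contradiction. Hence $x=l$.

*Step 2: raising the thresholds.* Join the points $(x_1,z_1),\dots,(x_n,z_n)$, in order, by line segments. Both coordinates are nondecreasing along this path, and the path lies in the epigraph of $F_\alpha$.

For a point $(\xi,\zeta)$ on the path, let $s=s(\zeta)$, so that $\xi\le s$. Define

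$$
\begin{aligned}
y_i&=bx_i+z_i,& u_i&=y_i-b\xi-\zeta,\\
y_i'&=bx_i+F_{\alpha\vee s}(x_i),& u_i'&=y_i'-b\xi-F_{\alpha\vee s}(s).
\end{aligned}
$$

If vertex $i$ precedes or equals $(\xi,\zeta)$, then $x_i\le\xi\le s$ and $z_i\le\zeta$. Therefore

$$
u_i\le b(x_i-\xi)=u_i'\le0 .
$$

If vertex $i$ follows or equals $(\xi,\zeta)$, then $x_i\ge\xi$ and $z_i\ge\zeta$. Lemma 1 gives

$$
0\le F_{\alpha\vee s}(x_i)-F_{\alpha\vee s}(s)\le(F_\alpha(x_i)-\zeta)^+\le z_i-\zeta,
$$

and so $0\le u_i'\le u_i$. In both cases $|u_i'|\le|u_i|$.

The difference $\bar u'-\bar u$ is continuous along the path. It is nonpositive at the first vertex and nonnegative at the last, so it vanishes somewhere. At such a point,

$$
\operatorname{Var}(y')=\operatorname{Var}(u')\le\operatorname{Var}(u)=\operatorname{Var}(y)\le U,\qquad \bar y'=\bar y+F_{\alpha\vee s}(s)-\zeta\le\bar y .
$$

After undoing the sorting, $(w,\alpha\vee s,y')$ is the required point. □

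## Appendix B: Proof of Theorem 2

We first study (PBR) with the tilted objective $f-\eta\alpha$. The tilt is used only in the analysis. Put $g(x)=\ell(x^+)-x^+$, which is zero for $x\le0$ and positive for $x>0$.

**Lemma 2.** *Under the hypotheses of Theorem 2, let $0\le\eta\le c/2$. There are a minimizer $\theta^*=(w^*,\alpha^*)$ of $f-\eta\alpha$ on $\{\theta\in W\times\mathbb R:V\le U\}$ and numbers $\mu,\lambda\ge0$ with $\mu+\lambda=1$ such that, with $m^*=M_1(\theta^*)$ and $a=\mu-2\lambda m^*$:*

1. *$\lambda\,(V(\theta^*)-U)=0$;*
2. *$a\ge\eta\mu+\frac{2\lambda}{n}\sum_i g(L_i(w^*)-\alpha^*)$;*
3. *$\theta^*$ minimizes $\mu(1-\eta)\alpha+aM_1+\lambda M_2$ on $W\times\mathbb R$.*

*Proof.* For $K=1,2,\dots$, let $\eta_K=\eta+c/(4K)\le 3c/4$. By (1), the function

$$
\Phi_K=f-\eta_K\alpha+K\big((V-U)^+\big)^2
$$

has a minimizer $\theta_K=(w_K,\alpha_K)$ on $W\times\mathbb R$. Put

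$$
\Lambda_K=2K(V(\theta_K)-U)^+,\qquad m_K=M_1(\theta_K),\qquad a_K=1-2\Lambda_Km_K .
$$

The functions $M_1$ and $M_2$ are finite and convex, and $\Phi_K$ is a continuously differentiable function of $(\alpha,M_1,M_2)$. By the chain rule, its one-sided directional derivatives at $\theta_K$ equal those of

$$
G_K=(1-\eta_K)\alpha+a_KM_1+\Lambda_KM_2 .
$$

Let $x_i=L_i(w_K)-\alpha_K$ and $y_i=\ell(x_i)$, and let $d_i\ge0$ be the left derivative of $\ell$ at $x_i$. Products of vectors below are entrywise. The derivative in the direction of increasing $\alpha$ is nonnegative, so

$$
0\le1-\eta_K-a_K\bar d-2\Lambda_K\overline{yd}
=1-\eta_K-\bar d-2\Lambda_K(\overline{yd}-\bar y\bar d). \tag{3}
$$

Both $y_i$ and $d_i$ are nondecreasing functions of $x_i$, so $\overline{yd}\ge\bar y\bar d$. Hence $0<1-\bar d\le1$. Substituting $1=a_K+2\Lambda_K\bar y$ in the first form of (3) gives

$$
a_K(1-\bar d)\ge\eta_K+\frac{2\Lambda_K}{n}\sum_iy_i(d_i-1).
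$$

If $x_i\le0$, then $y_i\le0$, and $d_i\le1$ because $1\in\partial\ell(0)$. If $x_i>0$, then $d_i\ge y_i/x_i\ge1$, so $y_i(d_i-1)\ge x_i(d_i-1)\ge y_i-x_i$. In both cases $y_i(d_i-1)\ge g(x_i)$. Therefore

$$
a_K\ge\eta_K+\frac{2\Lambda_K}{n}\sum_ig(x_i)>0. \tag{4}
$$

It follows that $G_K$ is convex. Its derivatives at $\theta_K$ in all feasible directions are nonnegative, so $\theta_K$ minimizes $G_K$ on $W\times\mathbb R$.

For every feasible $\theta$ we have $\Phi_K(\theta_K)\le f(\theta)-\eta_K\alpha$. Together with (1), this shows that $(\theta_K)$ is bounded and that $(V(\theta_K)-U)^+\to0$. It also shows that every limit point solves the tilted problem.

Pass to a subsequence along which $\theta_K\to\theta^*$ and $(1,\Lambda_K)/(1+\Lambda_K)\to(\mu,\lambda)$. If $V(\theta^*)<U$, then $\Lambda_K=0$ eventually, which proves claim 1. Dividing (4) and $G_K$ by $1+\Lambda_K$ and taking limits proves claims 2 and 3. □

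We now prove Theorem 2. Suppose that $\theta\in W\times\mathbb R$ and $\delta\ge0$ satisfy

$$
\alpha\le\alpha^*+\delta,\qquad M_1(\theta)\le m^*+\delta,\qquad M_2(\theta)\le U+m^{*2}+\delta. \tag{5}
$$

Then

$$
V(\theta)\le U+\delta+2m^*(m^*-M_1(\theta)),\qquad a\,(m^*-M_1(\theta))\le\delta. \tag{6}
$$

The first inequality uses $m^{*2}-M_1^2\le2m^*(m^*-M_1)$. For the second, claim 1 gives $\lambda M_2(\theta^*)=\lambda(U+m^{*2})$, and claim 3 then gives $0\le\mu\delta+a(M_1(\theta)-m^*)+\lambda\delta$.

**Part (a).** Take $\eta=0$ and $m=m^*$. The point $\theta^*$ is feasible for $(Q_m)$. On the feasible set, $\alpha\ge\overline{L(w)}-m$ by (1), so $(Q_m)$ has optimal solutions. Each optimal $\theta$ satisfies (5) with $\delta=0$, and hence $f(\theta)\le\mathrm{OPT}$.

If $m^*\le0$, then (6) gives $V(\theta)\le U$ directly. If $m^*>0$, then $L_i(w^*)>\alpha^*$ for some $i$. Hence $a>0$: this follows from claim 2 when $\lambda>0$, while $a=1$ when $\lambda=0$. Now (6) forces $M_1(\theta)=m^*$, and again $V(\theta)\le U$.

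**Part (b).** Take $\eta=\epsilon/(4A)\le c/2$. By (1), an optimal solution $\theta^\circ$ of (PBR) has $|\alpha^\circ|\le4B/c$. Comparing it with $\theta^*$ gives

$$
\tfrac c2|\alpha^*|-3B\le f(\theta^*)-\eta\alpha^*\le \mathrm{OPT}-\eta\alpha^\circ\le3B .
$$

Thus $|\alpha^*|\le A$ and $f(\theta^*)\le\mathrm{OPT}+2\eta A=\mathrm{OPT}+\epsilon/2$. Also $|m^*|\le H$, because $x\le\ell(x)\le H$ for $|x|\le A+B$, and $A+B\le H$.

Let $m$ be a grid point in $[m^*,m^*+h]$. Since $m^{*2}\le m^2+2Hh$, the point $\theta^*$ is feasible for the program formed at $m$. The point $\theta$ found there satisfies

$$
\alpha\le\alpha^*+h,\qquad M_1(\theta)\le m^*+2h,\qquad M_2(\theta)\le U+2Hh+m^2+h\le U+m^{*2}+6Hh .
$$

So (5) holds with $\delta=6Hh$, and $f(\theta)\le f(\theta^*)+3h\le\mathrm{OPT}+\epsilon$.

It remains to bound $2m^*(m^*-M_1(\theta))$. If $m^*\le0$, this term is at most $2H\delta$. If $m^*>0$, then $a\ge0$ gives $\mu\ge2\lambda m^*$, and claim 2 yields

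$$
2m^*=2m^*(\mu+\lambda)\le\mu(1+2m^*)\le3Ha/\eta .
$$

By the second inequality of (6), the term is then at most $3H\delta/\eta$. In both cases,

$$
V(\theta)\le U+4H\delta/\eta=U+24H^2h/\eta=U+\epsilon .
$$

Thus $\theta$ is a candidate in step 3, and the output is an $\epsilon$-solution. The grid has at most $2H/h+2\le200AH^3/\epsilon^2$ points. □

## Appendix C: Proofs of the hardness results

We use the following theorem of Håstad (2001), who proves it with any constant below $1/8$ in place of $1/10$.

> It is NP-hard to distinguish satisfiable CNF formulas with three literals per clause from those in which every assignment violates at least $1/10$ of the clauses.

Call formulas of the second kind *far from satisfiable*. Both reductions use the same encoding.

Introduce one real variable for each Boolean variable and two auxiliary variables for each clause. Name them $w_2,\dots,w_p$, and set $w_1=1-\sum_{j\ge2}w_j$. Any affine function $c_0+\sum_{j\ge2}c_jw_j$ is then a portfolio loss, with return vector $-(c_0,\ c_0+c_2,\dots,c_0+c_p)$.

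Attach to each clause a vector $s\in\mathbb R^5$. Its first three entries represent the literals: $w_j$ for a positive literal and $-w_j$ for a negated one. Its last two entries are the auxiliary variables of the clause. Define

$$
e(s)=s_1+s_2+s_3-s_4-s_5-1,
$$

$$
\mathcal S=\{s\in\{-1,1\}^5:e(s)=0\},\qquad \mathcal C=\{s\in\mathbb R^5:s_1,s_2,s_3\le0\}.
$$

A sign vector $(s_1,s_2,s_3)$ extends to a point of $\mathcal S$ exactly when it differs from $(-1,-1,-1)$. In particular, $\mathcal S\cap\mathcal C=\emptyset$. We use two consequences.

- If the formula is satisfiable, some $w_2,\dots,w_p\in\{-1,1\}$ put every clause vector in $\mathcal S$.
- If it is far from satisfiable, every real $w$ puts at least $1/10$ of the clause vectors in $\mathcal C$. To see this, declare a variable true exactly when its weight is positive.

### C.1. Proof of Theorem 3

For $\lambda>0$, completing the square gives

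$$
\bar y+\lambda\operatorname{Var}(y)=\min_t\Big\{t+\frac1{4\lambda}+\frac\lambda n\sum_i(y_i-t)^2\Big\}, \tag{7}
$$

with the unique minimizer $t=\bar y-1/(2\lambda)$.

**Step 1: a function with two minimizers.** We choose a level $t_0$, and let $x_0$ be the largest root of $\ell=t_0$. With $\varphi=(\ell-t_0)^2$, we then choose $u\in\mathbb R$, $r>0$ and $\pi\ge0$ so that the minimizers of

$$
\Psi(s)=\varphi(u+rs)+\varphi(u-rs)+\pi\,[\varphi(x_0+rs)+\varphi(x_0-rs)],\qquad s\in\mathbb R,
$$

are exactly $\pm1$.

*Case I: $\ell$ is nondecreasing and $\ell^2$ is not convex.* Then $\ell$ takes negative values, since the square of a nonnegative convex function is convex. Pointwise limits of convex functions are convex, so $\varphi$ is non-convex for some $t_0\in(\inf\ell,0)$. As $\varphi$ is continuous, it is not midpoint convex. Hence, for some $u$, the even function

$$
g_1(s)=\varphi(u+s)+\varphi(u-s)
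$$

is not minimized at $0$.

The function $\varphi$ is nonincreasing to the left of $x_0$ and increases strictly to $\infty$ on its right. So $g_2(s)=\varphi(x_0+s)+\varphi(x_0-s)$ increases strictly to $\infty$ with $|s|$.

For all small $\pi>0$, zero does not minimize $g_1+\pi g_2$. Choose such a $\pi$ at which the concave function $G(\pi)=\min_s[g_1(s)+\pi g_2(s)]$ is differentiable. Every minimizer $s$ defines an affine majorant of $G$ that touches it at $\pi$, so $g_2(s)=G'(\pi)$. The minimizers are therefore $\pm r$ for a single $r>0$, as required.

*Case II: $\ell$ is not nondecreasing.* Then $\ell(x)\to\infty$ as $x\to\pm\infty$. Take $t_0=1$ and $\pi=0$. The equation $\ell=1$ has exactly two roots, which we write as $u\pm r$. Then $\Psi\geq0$ vanishes exactly at $\pm1$.

**Step 2: the scenarios of a clause.** For $s\in\mathbb R^5$, consider

$$
\frac{1}{12+10\pi}\Big[\sum_{j=1}^5\Psi(s_j)+\varphi(x_0+e(s))+\varphi(x_0-e(s))\Big]=\sum_{k=1}^{22}\omega_k\,\varphi(T_k(s)). \tag{8}
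$$

Here the $T_k$ are affine, and the weights $\omega_k\ge0$ sum to one. Since $x_0$ is the largest zero of $\varphi$, the sum of the last two terms in the bracket vanishes exactly when $e(s)=0$. So the set of minimizers of (8) is $\mathcal S$.

Define

$$
\Gamma(s;\alpha,t)=\sum_k\omega_k\big(\ell(T_k(s)-\alpha)-t\big)^2 .
$$

The weighted distribution of the values $T_k(s)$ is the same for all $s\in\mathcal S$. Hence $\Gamma$ takes a common value $\Gamma_Y(\alpha,t)$ on $\mathcal S$. Put

$$
\Gamma_N(\alpha,t)=\tfrac9{10}\min_{s\in\mathbb R^5}\Gamma(s;\alpha,t)+\tfrac1{10}\min_{s\in\mathcal C}\Gamma(s;\alpha,t).
$$

The function $\Gamma$ is jointly continuous in $s$ and the parameters $(\alpha,t,u,r,x_0,\pi)$. Because of the terms at $u\pm rs_j$, it tends to $\infty$ as $\|s\|\to\infty$, locally uniformly in these parameters. Both minima are therefore attained and are continuous in the parameters.

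Since $\mathcal S\cap\mathcal C=\emptyset$, we have $\Gamma_N(0,t_0)>\Gamma_Y(0,t_0)$. By continuity, we may replace $u,r,x_0,\pi$ in the definitions of $T_k$ and $\omega_k$ by nearby rationals, keeping $r>0$ and $\pi\ge0$, so that

$$
\Gamma_N>\Gamma_Y\quad\text{on an open neighborhood }\mathcal N\text{ of }(0,t_0). \tag{9}
$$

The distribution of the $T_k(s)$ is still the same for all $s\in\mathcal S$.

**Step 3: holding $(\alpha,t)$ in $\mathcal N$.** Take two constant losses $\xi_1,\xi_2$. Let $m_0(\alpha)$ and $V_0(\alpha)$ be the mean and variance of the pair $\ell(\xi_1-\alpha),\ \ell(\xi_2-\alpha)$. For $\lambda>0$ and $\kappa\in[0,1/2]$, put

$$
J_\kappa(\alpha,t)=\alpha+t+\frac1{4\lambda}+\lambda(1-\kappa)\big[V_0(\alpha)+(m_0(\alpha)-t)^2\big]+\lambda\kappa\,\Gamma_N(\alpha,t).
$$

At a minimizer of $J_0$, the number $\alpha$ minimizes $\alpha+m_0(\alpha)+\lambda V_0(\alpha)$, and $t=m_0(\alpha)-1/(2\lambda)$. We choose $\xi_1,\xi_2,\lambda$ so that all minimizers of $J_0$ lie in $\mathcal N$.

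In Case I, take $\xi_1=\xi_2=0$ and $\lambda=-1/(2t_0)$. Since $\alpha+\ell(-\alpha)>0$ for $\alpha\ne0$, the unique minimizer is $(0,t_0)$.

In Case II, let $\xi_1<\xi_2$ be the roots of $\ell=1$. The difference $\ell(\xi_2-\alpha)-\ell(\xi_1-\alpha)$ is nonincreasing in $\alpha$ by convexity. It is positive for small $\alpha<0$ and negative for small $\alpha>0$, because $\ell<1$ between the roots and $\ell>1$ outside them. Hence $V_0$ vanishes only at $0$.

Comparison with $\alpha=0$ shows that every minimizer satisfies $\alpha+m_0(\alpha)+\lambda V_0(\alpha)\le1$. By (1), these $\alpha$ stay bounded as $\lambda\to\infty$, and $V_0(\alpha)\to0$. So the minimizers of $J_0$ tend to $(0,1)$, and a large fixed $\lambda$ places them in $\mathcal N$.

In both cases,

$$
J_\kappa(\alpha,t)\ge[\alpha+m_0(\alpha)]+[t-m_0(\alpha)]+\tfrac\lambda2[t-m_0(\alpha)]^2 .
$$

By (1), $J_\kappa$ is therefore coercive, uniformly for $\kappa\le1/2$ and bounded $\xi_1,\xi_2$. It is also jointly continuous in $(\alpha,t,\kappa,\xi_1,\xi_2)$. Its minimizers thus remain in the open set $\mathcal N$ under small changes of $(\kappa,\xi_1,\xi_2)$.

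Fix a rational $\kappa>0$ and rational $\xi_1,\xi_2$ for which $J_\kappa$ has a minimizer $(\hat\alpha,\hat t)\in\mathcal N$. Let $\nu=\min J_\kappa$. All choices so far depend only on $\ell$.

**Step 4: the reduction.** Give each clause a block of equally likely scenarios. In it, each of $\xi_1,\xi_2$ occurs in proportion $(1-\kappa)/2$, and $T_k(s)$ occurs in proportion $\kappa\omega_k$. These proportions are rational, so the blocks can have a common constant size.

Each loss involves at most five of $w_2,\dots,w_p$, with coefficients from a fixed finite set. This gives the set $\mathcal X$ and the bound on $W_\square$.

Suppose the formula is far from satisfiable. For every $w$, $\alpha$ and $t$, the average of $\Gamma(s;\alpha,t)$ over the clauses is at least $\Gamma_N(\alpha,t)$. By (7),

$$
f(\theta)+\lambda V(\theta)\ge\nu\qquad\text{whenever }w^\top1_p=1. \tag{10}
$$

Suppose the formula is satisfiable. Choose $w$ with $w_2,\dots,w_p\in\{-1,1\}$ and all clause vectors in $\mathcal S$. The empirical distribution of the losses then does not depend on the formula. Hence $f$ and $V$ take constant values $f_Y$ and $V_Y$ at $(w,\hat\alpha)$. Using $t=\hat t$ in (7), and then (9),

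$$
f_Y+\lambda V_Y\le\nu-\lambda\kappa\,[\Gamma_N(\hat\alpha,\hat t)-\Gamma_Y(\hat\alpha,\hat t)]<\nu .
$$

Choose rationals $v>f_Y$, $U>V_Y$ and $\epsilon>0$ with $v+\epsilon+\lambda(U+\epsilon)<\nu$. Satisfiable formulas give (Y). By (10), formulas that are far from satisfiable give (N). □

### C.2. Proof of Theorem 4

Give each clause the sixteen losses

$$
\pm1,\qquad\pm s_1,\dots,\pm s_5,\qquad\pm(1+e(s)),\qquad\pm(1-e(s)),
$$

and set $U=2/(n(n-1))$. The mean loss is always zero. Writing $L^2$ for the vector of squared losses, the inequality in (2) becomes

$$
\operatorname{Var}(L^2)+\frac{2m_2^2}{n-1}\le\frac2{n-1}. \tag{11}
$$

If the formula is satisfiable, some portfolio makes every loss equal to $\pm1$, and (11) holds.

Let $\Delta(s,t)$ be the average of $(L_i^2-t)^2$ over one block. This function is continuous and coercive on $\mathbb R^6$, and it vanishes only when $t=1$ and $s\in\mathcal S$. Its minimum $\gamma_0$ over $\mathcal C\times\mathbb R$ is therefore a positive absolute constant.

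If the formula is far from satisfiable, every portfolio has

$$
\operatorname{Var}(L^2)=\min_t\frac1n\sum_i(L_i^2-t)^2\ge\frac{\gamma_0}{10}.
$$

By repeating all clauses a fixed number of times at the outset, we may assume $2/(n-1)<\gamma_0/10$. Then (11) has no solution. □
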